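# Learning from positive data with stored examples in place of bits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bounded Example Memory learner retains only its hypothesis and an unordered set of data items it has seen. We show that such a set can take the place of arbitrary memory. Let $N$ bound the data seen so far and let $s$ be computable and nondecreasing. Consider a deterministic incremental learner that is defined on all texts and keeps $s(N)$ bits besides its hypothesis. We prove that everything it learns can be learned by storing $O(\mu\log^3\mu)$ examples, where $\mu$ is of order $s(N)+\log^2N$. The simulation is effective, though not efficient, and makes no assumption on the languages or on the order of the data. Hence polynomially many bits and polynomially many examples, measured in the length of the largest datum, have the same learning power. For $\log^2N\le s(N)<N$ and $s(2N)=O(s(N))$, the bound is optimal up to the factor $\log^3\mu$. Over a fixed alphabet, and given one initial dummy item, the method turns any deterministic $s$-bit streaming algorithm for a problem about the set of input items into one that stores $O(s+\log^2N)$ items and nothing else.

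*Keywords:* Inductive Inference, Bounded Example Memory, Long-Term Memory, Streaming Algorithms

## 1. Introduction

A learner that cannot keep all of its data must keep a summary of them. It might compute that summary freely, using counters, tables or any other representation. Or it might be confined to remembering a few of the examples themselves. It is natural to ask how much is lost by the second choice.

Both kinds of memory have been studied in Gold's model of language learning [8]. Freivalds, Kinber and Smith [7] and Kinber and Stephan [10] bounded the size of a freely writable long-term memory. Lange and Zeugmann [13] introduced Bounded Example Memory, where the learner has its last hypothesis and a set of at most $k$ past examples. They proved that each additional example increases learning power; see also [3]. With no size bound, example memory has the power of set-driven learning [10]. The same two measures appear in recent work on language generation, with bits in [6] and stored examples in [11].

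Carlucci, Jain and Stephan [2] extended the hierarchy of [13] through the constructive ordinals. They also found that a learner with room for two examples gains power if it may drop an example without replacing it. They took this as a sign that the stored set can code information beyond the examples in it. We ask how much it can code.

The main result of this paper is that it can code an arbitrary memory, at a price of little more than one example per bit. Suppose that a deterministic learner, defined on all texts, keeps $s(N)$ bits on data up to $N$, with $s$ computable and nondecreasing. We simulate it by storing $O(\mu\log^3\mu)$ examples, where $\mu$ is of order $s(N)+\log^2N$. The simulating learner obeys the update rule of [13] and [2]. In particular, its examples carry no order of arrival and no marks, and its hypotheses must converge. We also show that, for $s(N)<N$, a number of examples linear in $s$ can be necessary. Our bounds grow with $N$, so they leave the constant and ordinal hierarchies intact.

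One special case is easy. Suppose that an $s$-bit state depends only on the set of data seen. Take a minimal subset of the data that yields the same state. Its subsets all yield different states, so it has at most $s$ elements, and it suffices to store them. But the state of a learner may depend on the order of the data, and the learner need only be correct on languages in its class. Feldman et al. [5] showed that, under a promise of this kind, a small streaming algorithm cannot always be replaced by a small order-oblivious summary. We therefore have to write an order-dependent state into a set whose elements are supplied by an adversary. The only way to write is to discard.

The proof has three parts. First, we show that a small automaton can be driven to a state at which most of the stored examples lie on closed walks. These examples can be discarded at will, and ignored if they return. Second, we show that discarding a few of them can make the remaining set name that state, and that the name can be maintained while other examples arrive. Third, we combine such codes for all sizes of data, so that a set which carries a code is never confused with a set of examples that are merely waiting to be processed.

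The closest earlier result known to us is due to Immorlica, Lucier, Mobius and Siderius [9]. Their algorithms also retain only a subset of the data, chosen to encode a running estimate. They treat particular estimation problems on random data, whereas we treat arbitrary learners on adversarial data. A normal form of a different kind is the reduction of turnstile streaming algorithms to linear sketches [14]. Writing a message by selecting among randomly labelled admissible words is familiar from codes for defective and write-once memories [12, 16].

## 2. Preliminaries

This section fixes notation and lists the standard facts that we use.

### 2.1. Notation and terminology

Recursion-theoretic notation follows [17]. A *language* is a recursively enumerable subset of $\mathbb N$, and $W_e$ is the language with index $e$. We fix a computable injection $\mathsf{pad}$ with $W_{\mathsf{pad}(e,i)}=W_e$. Logarithms are to base 2.

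For a sequence $\sigma$ over $\mathbb N\cup\{\#\}$, where $\#$ is a pause, $\operatorname{content}(\sigma)$ is the set of numbers in $\sigma$. A *text* for $L$ is an infinite sequence with content $L$. A *word over* $X$ is a sequence of elements of $X$, finite unless stated otherwise.

### 2.2. Automata and probability

An *automaton* over $\Sigma\subseteq\mathbb N$ has a possibly infinite set of states, a start state $q_0$, and a deterministic transition function that is computable on the reachable states. We write $q\cdot w$ for the state reached from $q$ by reading $w$. A state is *absorbing* if no letter leaves it.

A random variable with at most $2^m$ values has entropy at most $m$. If $X$ is a sum of independent $\{0,1\}$-valued variables and has mean $\nu$, then $\Pr[X\le\nu/2]\le e^{-\nu/8}$ (Chernoff's bound). Finally, $\sum_{i\le n/5}\binom ni\le2^{0.73n}$. For these facts see, e.g., [15].

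## 3. Example Memory and Bit Memory

We define the two criteria in a common framework, so that they differ only in what the memory may contain.

**Definition 1 (Incremental Learning).** An *incremental learner* $M$ consists of an initial configuration and a computable rule that maps a configuration and an element of $\mathbb N\cup\{\#\}$ to a new configuration. A *configuration* is a pair of a hypothesis and a memory. We require that the configuration $M[\sigma]$ reached after $\sigma$ be defined for every finite sequence $\sigma$. The learner *identifies* $L$ if, on every text for $L$, its hypotheses converge to an index for $L$. It identifies a class if it identifies every member.

**Definition 2 (Example Memory, after Lange and Zeugmann [13]).** An *example learner* is an incremental learner whose memory is a finite set $C\subseteq\mathbb N$, initially empty. On input $x$, the set $C$ is replaced by a subset of $C\cup\{x\}$. The learner *stores $k$ examples* if $|C|\le k(N)$ after every sequence whose data are all at most $N$. We write $\mathbf{Bem}[k]$ for the collection of classes identified by such learners.

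**Definition 3 (Bit Memory, after [7, 10]).** A *bit learner* is an incremental learner whose memory is a binary string, updated without restriction. It *uses $s$ bits* if this string has length at most $s(N)$ after every sequence whose data are all at most $N$. We write $\mathbf{Bit}[s]$ for the collection of classes identified by such learners.

One direction of the comparison is immediate.

**Lemma 4.** $\mathbf{Bem}[k]\subseteq\mathbf{Bit}[\,2k(N)\lceil\log(N+2)\rceil\,]$.

*Proof.* Write the stored numbers in binary, and follow each digit by a bit that tells whether the number ends there. ∎

## 4. Discarding without loss

We prove that most elements of a large set can be made dispensable. For a state $q$ and a set $G$ of letters, let

$$\operatorname{Loop}(q,G)=\{x: q\cdot w=q\text{ for some word }w\text{ over }G\cup\{x\}\text{ in which }x\text{ occurs}\}.$$

Suppose that a simulated automaton has visited $q$ and that the letters of $G$ have been seen. Any $x\in\operatorname{Loop}(q,G)$ can then be treated as read, by inserting a closed walk into the simulated input. The count in the next proof is of the kind used in deterministic streaming lower bounds (compare [4]).

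**Lemma 5 (Absorption Lemma).** *Let $Y$ be a finite set of more than $g$ letters. Suppose that at most $2^m$ states are reachable from a state $p$ by words over $Y$. Then there are such a state $q$ and a set $G\subseteq Y$ of size $g$ for which $\operatorname{Loop}(q,G)$ contains all but at most a fraction $2m/(g+1)$ of $Y-G$.*

*Proof.* For $W\subseteq Y$, consider the transition graph restricted to the letters in $W$. Choose a state $\kappa(W)$ in a terminal strongly connected component reachable from $p$. Every $x\in W$ lies on a closed walk at $\kappa(W)$ over $W$.

Fix $T\subseteq Y$ of size $g+1$. For a state $q$, let
$$E_q=\{x\in T:x\notin\operatorname{Loop}(q,T-\{x\})\}.$$
If $W\subseteq T$ and $\kappa(W)=q$, then $W\cap E_q=\emptyset$. So a uniformly random $W\subseteq T$ satisfies $\Pr[\kappa(W)=q]\le2^{-|E_q|}$. The expectation of $|E_{\kappa(W)}|$ is therefore at most the entropy of $\kappa(W)$, and hence at most $m$.

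Now choose $T$ uniformly, and then choose $x\in T$ and $W\subseteq T$ uniformly and independently. Put $G=T-\{x\}$. The event $x\notin\operatorname{Loop}(\kappa(W),G)$ has probability at most $m/(g+1)$. Conditioning on $x\notin W$ at most doubles this probability. Under this condition, and given $G$ and $W$, the letter $x$ is uniform in $Y-G$. Some choice of $G$ and $W$ thus gives the claim with $q=\kappa(W)$. ∎

## 5. Writing by discarding

We construct a code in which a message is written by deleting elements from a set. Each message specifies which elements may be deleted. The other elements may keep changing after the message has been written.

**Definition 6 (Label System).** Let $b,\ell,n$ be positive integers. A *label system* consists of a set $U$ with $|U|\le2^b$ and a finite set of *labels*. Each label $\lambda$ has a set $G_\lambda\subseteq U$ of *keys* and a *page* $P_\lambda\subseteq U-G_\lambda$. We require that every $W\subseteq U$ with $|W|\le2n$ include $G_\lambda$ for at most $2^\ell$ labels $\lambda$.

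A *decoder* is a partial map $\operatorname{dec}$ from subsets of $U$ of size at most $n$ to labels. Given a decoder, $\operatorname{Fix}(\lambda,C)$ is the largest set $C'$ with $C-P_\lambda\subseteq C'\subseteq C$ and $\operatorname{dec}(C')=\lambda$, if there is one. Ties in size are broken lexicographically.

**Definition 7 (Run).** A *run* of $\lambda$ is a sequence $C_0,C'_0,C_1,C'_1,\dots,C_T$ of subsets of $U$, each of size at most $n$, such that:

- (R1) Every set includes $G_\lambda$, and $|C_0\cap P_\lambda|\ge3n/4$.
- (R2) For $t<T$, we have $C'_t=\operatorname{Fix}(\lambda,C_t)$ and $C_{t+1}\cap P_\lambda=C'_t\cap P_\lambda$.
- (R3) An element that leaves never returns, and at most $n/2$ elements outside $P_\lambda$ leave.

**Lemma 8 (Coding Lemma).** *Given a label system and a rational $\varepsilon$ with $0<\varepsilon\le1/100$, put*
$$S=(b+1)n+\ell+3,\qquad r=\lceil144(b+2)/\varepsilon\rceil,\qquad u=\lceil3\log(2^{r+1}Sr)\rceil .$$
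*Suppose that*
$$\ell+\log S\le\varepsilon n/48\qquad\text{and}\qquad ru\le\varepsilon n/6.\tag{1}$$
*Then one can effectively find a decoder with the following property. For every run of any label $\lambda$, the set $\operatorname{Fix}(\lambda,C_T)$ is defined and contains all but at most $3\varepsilon n$ elements of $C_0\cap P_\lambda$.*

*Proof.* A *candidate* is a pair $\alpha=(\lambda,i)$ with $1\le i\le S$. It has the keys and the page of $\lambda$. We give each candidate a set of forbidden elements, which leaves few candidates plausible for any one set. We then decide among the plausible candidates by pairwise matches.

**1. Forbidden sets.** For each $\alpha$, form $Z_\alpha\subseteq U$ by including each element with probability $\varepsilon$, all choices being independent. Call $\beta$ *close to* $B\subseteq U$ if
$$|B\cap P_\beta|\ge n/3\quad\text{and}\quad|B\cap P_\beta\cap Z_\beta|\le\varepsilon n/6.$$
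We want two properties.

- (A) If $|C|\le n$ and $G_\lambda\subseteq C$, then $|C\cap Z_{(\lambda,i)}|\le2\varepsilon n$ for some $i$.
- (B) If $B\subseteq W$ and $|W|\le2n$, then fewer than $r$ candidates with keys in $W$ are close to $B$.

There are at most $2^{(b+1)n+\ell}=2^{S-3}$ pairs $(C,\lambda)$ in (A). By Markov's inequality each fails with probability at most $2^{-S}$. So (A) fails with probability at most $1/8$.

Fix $B$ and $W$ as in (B). By Chernoff's bound, each candidate is close to $B$ with probability at most $2^{-\varepsilon n/24}$, independently of the others. By (1), the pair fails with probability at most
$$(2^\ell S)^r\,2^{-r\varepsilon n/24}\le2^{-r\varepsilon n/48}\le2^{-3(b+2)n}.$$
There are at most $2^{2(b+2)n}$ pairs, so (B) also fails with probability at most $1/8$. Fix sets $Z_\alpha$ with both properties.

**2. Matches.** For each unordered pair of distinct candidates and each $A\subseteq U$, let an independent fair coin decide which candidate *wins on* $A$. We want the following property.

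- (C) Let $|C|\le n$, $G_\alpha\subseteq C$ and $B=C\cap P_\alpha$. There is $E\subseteq B$ with $|E|\le u$ such that, for every $\beta\ne\alpha$ that has its keys in $C$ and is close to $B$, the candidate $\alpha$ wins against $\beta$ on $(B-E)\cap P_\beta$.

Fix $C$ and $\alpha$. By (B), fewer than $r$ candidates $\beta$ are concerned. If there are none, take $E=\emptyset$. Otherwise put $R=2^{r+1}S$. We choose sets $E_1,\dots,E_R\subseteq B$, each of size at most $u$, whose intersections with $P_\beta$ are pairwise distinct for every concerned $\beta$.

To obtain the next set, draw $u$ independent uniform elements of $B$. For a given $\beta$ and an earlier set $E_i$, each draw lies in $P_\beta-E_i$ with probability at least $(n/3-u)/n\ge1/4$. So some intersection is repeated with probability at most $Rr(3/4)^u<1$, and a suitable next set exists.

Each $E_i$ satisfies (C) with probability at least $2^{-r}$. These events are independent, because they depend on disjoint sets of coins. They all fail with probability at most $e^{-2S}$. There are at most $2^{S-3}S$ pairs $(C,\alpha)$, so some outcome of the coins satisfies (C). Fix one. All the objects are finite, so choices satisfying (A)–(C) can be found by exhaustive search.

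**3. The decoder.** Say that $\beta$ *challenges* $\lambda$ in $C$ if
$$G_\beta\subseteq C,\qquad|C\cap P_\lambda\cap P_\beta|\ge n/3,\qquad C\cap P_\lambda\cap P_\beta\cap Z_\beta=\emptyset.\tag{2}$$
Call $\alpha=(\lambda,i)$ a *champion* of $C$ if
$$G_\lambda\subseteq C,\qquad|C\cap P_\lambda|\ge2n/3,\qquad C\cap P_\lambda\cap Z_\alpha=\emptyset,$$
and $\alpha$ wins on $C\cap P_\lambda\cap P_\beta$ against every $\beta\ne\alpha$ that challenges $\lambda$ in $C$.

A set of size at most $n$ has at most one champion. Indeed, two champions would each challenge the label of the other, and both would win their match on the same set. Let $\operatorname{dec}(C)$ be the label of the champion, if there is one.

Property (C) has the following consequence.

> $(*)$ If $|C|\le n$, $G_\alpha\subseteq C$, $|C\cap P_\alpha|\ge2n/3+u$ and $C\cap P_\alpha\cap Z_\alpha=\emptyset$, then deleting at most $u$ elements of $P_\alpha$ makes $\alpha$ the champion.

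To see this, delete the set $E$ given by (C). Since $u\le\varepsilon n/6$, every challenger in $C-E$ is close to $C\cap P_\alpha$, and so loses its match.

**4. Runs.** Consider a run of $\lambda$. By (A) and $(*)$, the first application of $\operatorname{Fix}$ is defined and deletes at most $2\varepsilon n+u$ elements.

Call $t\ge1$ a *repair* if $C_t$ does not decode to $\lambda$. At any other $t\ge1$, $\operatorname{Fix}$ deletes nothing. Suppose that $t$ is a repair with fewer than $r$ earlier repairs. Inductively, each of these deleted at most $u$ elements, so
$$|C_t\cap P_\lambda|\ge3n/4-2\varepsilon n-ru\ge2n/3+u.$$
By (R2), we can apply $(*)$ to $C_t$ and the champion of $C'_{t-1}$. So this repair is also possible and deletes at most $u$ elements.

It remains to show that there is no $r$-th repair. At a repair $t$, the sets $C'_{t-1}$ and $C_t$ agree on $P_\lambda$. Hence the outcomes of the old champion's matches are unchanged, and some candidate challenges $\lambda$ in $C_t$ but not in $C'_{t-1}$.

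Along the run, the intersection with $P_\lambda$ only shrinks, and each element is present during an interval. So each of the three conditions in (2) holds during an interval, and so does their conjunction. Different repairs therefore have different new challengers.

Suppose that $t$ is the $r$-th repair. Put $W=C_0\cup\dots\cup C_t$ and $B=C'_0\cap P_\lambda$. Then $|W|\le n+n/2+3\varepsilon n\le2n$, and all $r$ challengers have their keys in $W$. At most $ru\le\varepsilon n/6$ elements of $B$ have been deleted, so all $r$ challengers are close to $B$. This contradicts (B).

The total number of deletions is thus at most $2\varepsilon n+ru\le3\varepsilon n$. ∎

## 6. Simulating an automaton

We now combine the two lemmas. The alphabet may be infinite, so we use one code for each range of letters.

**Definition 9 (Scale).** Fix an automaton over $\Sigma$, a letter $a\in\Sigma$ and an integer $m\ge1$. Put $m_j=1024^{j-1}m$ for $j\ge1$. A *scale* is a sequence $\{a\}=U_0\subseteq U_1\subseteq\cdots$ of finite sets with union $\Sigma$, each computable as a list from its index, with the following property. Let $Q_j$ be the set of states reachable from $q_0$ by words over $U_j$. Whenever $U_j\ne U_0$, we have $\log^2|U_j|\le m_j$ and $|Q_j|\le2^{m_j}$.

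**Theorem 10 (Automaton Simulation).** *There is an absolute constant $c$ with the following property. From an automaton and a scale one can effectively obtain partial computable functions $\operatorname{up}$ and $\operatorname{st}$, with $\operatorname{up}(C,x)\subseteq C\cup\{x\}$. For every sequence $x_1,x_2,\dots$ of letters, the sets*
$$C_0=\{a\},\qquad C_t=\operatorname{up}(C_{t-1},x_t)$$
*and the states $\operatorname{st}(C_t)$ are defined. With $F_t=\{a,x_1,\dots,x_t\}$ and $F=\bigcup_tF_t$, they satisfy:*

1. *$C_t\ne\emptyset$. If $j\ge1$ and $F_t\subseteq U_j$, then $|C_t|<cj^3m_j$.*
2. *$\operatorname{st}(C_0)=q_0$, and $\operatorname{st}(C_t)$ is reachable from $\operatorname{st}(C_{t-1})$ by a word over $C_{t-1}\cup\{x_t\}$.*
3. *There is a word $w$ with $q_0\cdot w=\operatorname{st}(C_t)$ and $\operatorname{content}(w)\cup C_t\cup\{a\}=F_t$.*
4. *Let $\bot$ be an absorbing state. Suppose that for no $t$ is $\bot$ reachable from $\operatorname{st}(C_t)$ by a word over $C_t$. Then there is an infinite word $y$ with $\operatorname{content}(y)\cup\{a\}=F$, no prefix of which leads from $q_0$ to $\bot$.*

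*Proof.* We first describe a procedure that keeps a set $C$ together with some bookkeeping. We then show that the bookkeeping can be recovered from $C$.

Let $c$ be a large multiple of $100$. Put $n_0=2$ and, for $j\ge1$,
$$V_j=U_j-U_{j-1},\quad n_j=cj^3m_j,\quad g_j=200m_j,\quad d_j=\frac{n_j}{100j},\quad\theta(j,i)=0.9n_j-3id_j.$$
Then $n_{j-1}\le n_j/1024$ and $g_j\le n_j/100$. Also $0.87n_j\le\theta(j,i)\le0.9n_j$ for $0\le i\le j$.

**1. Labels.** A *record* of level $j\ge1$ is either *wide*, with *region* $U_j$, or *narrow*, with region $V_j$. It specifies a state $q\in Q_j$ and a set $G$ of $g_j$ keys in its region. Its page consists of the elements of its region that lie in $\operatorname{Loop}(q,G)-G$. There is also one *base record*, with level $0$, state $q_0$, no keys, and region and page $\{a\}$.

A *chain* is a nonempty sequence of records of strictly increasing levels. Its first record is the base record or a wide record, and all the others are narrow. The regions in a chain are therefore disjoint.

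A *label* is a chain marked either *live* or *dead*. Its level, state and page are those of its last record. Its keys are the keys of all its records.

For $j\ge1$ with $U_j\ne U_0$, we apply Lemma 8 to the labels of level $j$, with
$$U=U_j,\qquad b=\lceil\sqrt{m_j}\rceil,\qquad n=n_j,\qquad\varepsilon=1/(300j).$$
The number of these labels with keys in a given set of size at most $2n_j$ is at most
$$4\prod_{i=1}^j\Bigl(1+2^{m_i+1}\tbinom{2n_j}{g_i}\Bigr).$$
Here $\log\binom{2n_j}{g_i}\le g_i\log(6n_j/g_i)=O(jm_i\log c)$. So we may take $\ell=O(jm_j\log c)$. Moreover, $r=O(j\sqrt{m_j})$, and both $\log S$ and $u$ are $O(j\sqrt{m_j}\log c)$.

The left sides of (1) are thus $O(j^2m_j\log c)$, with absolute implied constants, whereas $\varepsilon n=cj^2m_j/300$. A single sufficiently large $c$ gives (1) for all $j$ and $m$. We obtain a decoder $\operatorname{dec}_j$ for which every run loses at most $3\varepsilon n=d_j$ elements of its page. If $U_j=U_0$, there are no labels of level $j$, and $\operatorname{dec}_j$ is nowhere defined.

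**2. The procedure.** The procedure keeps a set $C$ and a chain. Initially $C=\{a\}$ and the chain consists of the base record.

The *current label* is the chain marked live. Its level is the *active level*, and its state is the *current state*. The *ancestors* are the nonempty proper initial segments of the chain, marked dead. An ancestor of level $h$ is *overfull* if $|C\cap U_h|>n_h$. An ancestor is *abandoned* if it, or a later ancestor, is overfull.

We use two operations.

- To *fix* a label $\lambda$ of level $j\ge1$, replace the part $C\cap U_j$ of $C$ by $\operatorname{Fix}(\lambda,C\cap U_j)$, computed with $\operatorname{dec}_j$.
- To *open* a record of level $j$ with region $X$, read all of $C\cap U_j$ in increasing order from the current state, reaching a state $p$. Apply Lemma 5 to $p$, with $Y=C\cap X$ and $g=g_j$. The first suitable pair $(q,G)$ gives the state and keys of the record.

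On input $x$, the procedure does nothing if $x=a$, if $x\in C$, or if $x$ lies in the page of a record in the chain. Otherwise it adds $x$ to $C$ and takes the following steps, in which $i$ always denotes the active level.

- *Renewal.* If $i\ge1$ and $|C\cap U_i|=n_i$, open a wide record of level $i$ and make it the whole chain. Delete from $C$ the least stored element of its page. Fix the new current label.
- *Upkeep.* If there was no renewal, fix the ancestors that are not abandoned, in increasing order, and then fix the current label. Skip labels of level $0$.
- *Promotion.* While some $j>i$ satisfies $|C\cap V_j|\ge\theta(j,i)$, take the least such $j$ and do the following. Open a narrow record of level $j$. Fix the dead version of the current label, or delete $a$ if $i=0$. Append the new record to the chain, and fix the new current label.

**3. The procedure is well defined.** We argue by induction on the operations performed. Between inputs we maintain
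$$|C\cap U_i|<n_i,\qquad|C\cap V_j|<\theta(j,i)\quad\text{for all }j>i.\tag{3}$$
After $x$ is added, Renewal restores the first inequality if necessary. During Promotion, every $j$ above the active level has $|C\cap V_j|\le0.9n_j$. By induction on $j$,
$$|C\cap U_j|\le n_{j-1}+0.9n_j\le0.91n_j.$$
So the first inequality survives each promotion. The second holds when the loop ends.

When a record of level $j$ is opened, $|Y|\ge0.87n_j$. By Lemma 5 its page contains at least $0.99(|Y|-g_j)$ stored elements. Even after the single deletion in Renewal, this number is at least $0.85n_j$.

Follow a label of level $j\ge1$ from its introduction for as long as the procedure keeps fixing it. We claim that the values of $C\cap U_j$ just before and after these fixings form a run. Live and dead versions have separate runs, and a renewal ends all earlier runs.

The sets have size at most $n_j$, by the bounds above and the rule on abandonment. All deletions are made in pages of records in the chain. Since the regions are disjoint, no key of the chain is deleted, and fixing one record does not affect the page of another. A live run starts with at least $0.85n_j$ page elements. The subsequent dead run starts with at least $0.85n_j-d_j\ge3n_j/4$. Inputs in pages are ignored. This gives (R1) and (R2), and shows that deleted elements do not return.

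Deletions in $U_j$ outside the label's page come from records of lower level. A record of level $h\ge1$ loses at most $2d_h+1$ elements. So there are at most $\sum_{h<j}n_h\le n_j/2$ such deletions, and (R3) holds. By Lemma 8, every fixing is possible.

An abandoned run never has to be resumed. Once an ancestor of level $h$ is overfull, nothing in $U_h$ is deleted before the next renewal. Also, fixing a label never changes $C\cap U_h$ for an earlier record of level $h$ in the chain. Between inputs we therefore have the following facts.

- (a) If $\lambda$ has level $j\ge1$ and is the current label or a non-abandoned ancestor, then $\operatorname{dec}_j(C\cap U_j)=\lambda$.
- (b) If the chain has a wide record of level $j$, then $|C\cap U_j|\ge n_j-1-2d_j>0.91n_j$.
- (c) If the chain has a narrow record of level $j$ whose predecessor has level $h$, then $|C\cap V_j|\ge\theta(j,h)-2d_j>\theta(j,h+1)$.

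**4. The set determines the chain.** Let $\operatorname{read}_0(C)$ be the live base label if $a\in C$, and undefined otherwise. For $j\ge1$, define $\operatorname{read}_j(C)$ by the first case that applies.

- (i) If $\operatorname{read}_{j-1}(C)$ is a label of level $h$ and $|C\cap V_j|<\theta(j,h)$, then $\operatorname{read}_j(C)=\operatorname{read}_{j-1}(C)$.
- (ii) If $|C\cap U_j|<n_j$ and $\operatorname{dec}_j(C\cap U_j)$ is a live label, then $\operatorname{read}_j(C)$ is that label.
- (iii) Otherwise $\operatorname{read}_j(C)$ is undefined.

By induction on $j$, whenever $\operatorname{read}_j(C)$ is defined we have $|C\cap U_j|<n_j$. In case (i) we even have $|C\cap U_j|<0.91n_j$. Furthermore, if $\operatorname{read}_h(C)$ is undefined, then any label read at a later stage has level greater than $h$.

Let $C$ be the set held between two inputs. We go through the chain in increasing order, starting at the last abandoned ancestor if there is one. We claim that $\operatorname{read}$ is undefined at the level of each ancestor visited, and returns the current label at the active level.

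The last abandoned ancestor is overfull, so the claim holds there. It holds for the base record, since $a\in C$ exactly when the active level is $0$.

For any other record, of level $j$, fact (a) shows that it suffices to exclude case (i). For a wide record this follows from (b). Consider a narrow record whose predecessor has level $h$. We already know that $\operatorname{read}_h(C)$ is undefined. So $\operatorname{read}_{j-1}(C)$ is undefined or has some level $h'\ge h+1$. In the latter event, (c) gives
$$|C\cap V_j|>\theta(j,h+1)\ge\theta(j,h').$$
Again case (i) is excluded, and the claim follows. This is the reason for letting $\theta(j,h)$ decrease with $h$: the input may imitate a live label at an intermediate level, but the imitation cannot pass level $j$.

By (3), case (i) applies at all levels above the active level $i$. If $i\ge1$, then $|C|>n_i/2$. Hence the current label is $\operatorname{read}_j(C)$ for the least $j$ with $n_j>2|C|$. The chain is thus computable from $C$. Let $\operatorname{st}(C)$ be the current state, and let $\operatorname{up}(C,x)$ be the set produced by the procedure.

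**5. Verification of items 1–4.** The set $C$ is never empty, by the preceding paragraph. If $F_t\subseteq U_j$, the active level is at most $j$, and (3) gives $|C_t|<n_j$. This is item 1. Item 2 follows from the way records are opened.

Number the records $1,2,\dots$ in the order in which they are opened. Suppose that record $h$ has level $j$. Its state is reached from the previous current state by a word $w_h$ whose content is the value of $C\cap U_j$ at its opening.

For a set $X$, let $v_h(X)$ be a concatenation of closed walks at the state of record $h$, one for each $x\in X$ in its page. The walk for $x$ contains $x$ and otherwise uses only keys of the record. Pages are finite, so $v_h(X)$ is finite.

If $k$ records have been opened by time $t$, take
$$w=w_1v_1(F_t)\cdots w_kv_k(F_t).$$
This word is over $F_t$ and leads to $\operatorname{st}(C_t)$. Every element of $F_t-C_t$ other than $a$ lies in the page of one of these records, and so occurs in $w$. This proves item 3.

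For item 4, suppose first that the active level is unbounded. Take $y=w_1v_1(F)w_2v_2(F)\cdots$. An element of $F-\{a\}$ that lies in none of the pages eventually stays in $C$ forever, so it occurs in some $w_h$. Hence $y$ has the required content. Every prefix of $y$ extends to one that leads to some $\operatorname{st}(C_t)\ne\bot$. Since $\bot$ is absorbing, no prefix leads to $\bot$.

Otherwise the active level, which never decreases, has a final value $J$. Inputs outside $U_J$ are then stored forever. The pair $(\operatorname{st}(C_t),C_t\cap U_J)$ takes finitely many values. Choose $t$ such that $F\cap U_J\subseteq F_t$ and the value at $t$ recurs infinitely often.

Put $X=C_t\cup(F-U_J)$. Every finite subset of $X$ is included in some $C_{t'}$ with $\operatorname{st}(C_{t'})=\operatorname{st}(C_t)$. So no word over $X$ leads from $\operatorname{st}(C_t)$ to $\bot$. Let $y$ be the word $w$ of item 3, followed by an infinite word with content $X$. ∎

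Over a finite alphabet one level suffices, and the bound becomes linear.

**Corollary 11.** *Let an automaton over $\{1,\dots,N\}$ have at most $2^s$ states. There is an algorithm whose entire memory between inputs is a set of $O(s+\log^2(N+1))$ items, with the following properties. The set initially holds one dummy item, and it changes only by adding the current input and discarding items. At every time, the set determines a state that the automaton reaches on some word with exactly the same content as the input so far.*

*Proof.* Add a letter $a=0$ that fixes every state. Apply Theorem 10 with $m=s+\lceil\log(N+1)\rceil^2$ and $U_j=\{0,\dots,N\}$ for all $j\ge1$. Read the elements of $C_t$ from $\operatorname{st}(C_t)$. By item 3, the resulting state is as required. ∎

Consider a problem whose admissible answers depend only on the set of input items. Promise problems and problems with several admissible answers are allowed. If a deterministic algorithm solves it with $s$ bits, on streams with arbitrary order and repetitions, then the algorithm of Corollary 11 solves it too.

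## 7. General Simulation Theorem

We prove the main result. Between mind changes, a bit learner is an automaton. Its mind changes can be recorded in the hypothesis of the simulating learner.

**Theorem 12 (General Simulation Theorem).** *There is an absolute constant $c'$ such that the following holds. Let $s:\mathbb N\to\mathbb N$ be computable and nondecreasing, and put $\mu(N)=s(N)+1+\lceil\log(N+2)\rceil^2$. Then*
$$\mathbf{Bit}[s]\subseteq\mathbf{Bem}[\,c'\mu\log^3\mu\,].$$
*The example learner is obtained effectively from $s$ and the bit learner, and it identifies every language that the bit learner identifies.*

*Proof.* Let $M$ use $s$ bits. We define an example learner $\widehat M$. Until the first datum arrives, it conjectures $\mathsf{pad}(e_\emptyset,0)$, where $e_\emptyset$ is an index for $\emptyset$. From then on it works in phases.

A phase is specified by a word $\rho$ and a number $a\in\operatorname{content}(\rho)$. Let $M[\rho]=(e,z_0)$. Throughout the phase, $\widehat M$ conjectures $\mathsf{pad}(e,i)$, where $i>0$ codes $(\rho,a)$. The phase begins with memory $\{a\}$. The first datum $x$ starts a phase with $\rho=(x)$ and $a=x$.

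The automaton of the phase has start state $z_0$. On a letter, it updates the memory string as $M$ does with hypothesis $e$, unless $M$ would change its hypothesis. In that case it moves to an absorbing state $\bot$.

Let $N_0=\max\operatorname{content}(\rho)$. Take $m=1$ and, for $j\ge1$, put
$$U_j=\{a\}\cup\{x:\mu(\max(x,N_0))\le m_j\}.$$
If $U_j\ne\{a\}$, then $U_j=\{0,\dots,N'\}$ for some $N'\ge N_0$ with $\mu(N')\le m_j$. At most $2^{s(N')+1}$ states, including $\bot$, are reachable over this set. So we have a scale, and Theorem 10 supplies $\operatorname{up}$ and $\operatorname{st}$.

With memory $C$, the learner treats a pause as the datum $\min C$. On datum $x$, it tests whether $\bot$ is reachable from $\operatorname{st}(C)$ by a word over $C\cup\{x\}$. This is a search in a finite graph. If the answer is no, it replaces $C$ by $\operatorname{up}(C,x)$. By item 2 of Theorem 10, we always have $\operatorname{st}(C)\ne\bot$.

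If the answer is yes, $\widehat M$ finds two words:

- a word $v$ with content $C\cup\{x\}$ that leads from $\operatorname{st}(C)$ to $\bot$;
- a word $w'$ that leads from $z_0$ to $\operatorname{st}(C)$, over the shortest possible initial segment of $\mathbb N$.

The first exists because $\bot$ is absorbing. The second can be found because each finite alphabet reaches only finitely many states. The learner then starts a new phase, specified by $\rho w'v$ and $\max C$.

*Claim.* For each phase there is a word $\rho^*$ whose content is exactly the set of data seen up to the start of the phase, such that $M[\rho^*]=M[\rho]$ and $N_0\le\max\operatorname{content}(\rho^*)$. The word $\rho^*$ of the next phase extends this word, and $M$ changes its hypothesis on the extension.

For the first phase take $\rho^*=\rho$. At the end of a phase, let $w$ be the word given for $C$ by item 3 of Theorem 10. Both $\rho^*w$ and $\rho w'$ take $M$ to the configuration $(e,\operatorname{st}(C))$. We take $\rho^*wv$ for the next phase. It has the required content by item 3, since $a\in\operatorname{content}(\rho^*)$. No letter of $w'$ exceeds the largest letter of $w$. Finally, $M$ changes its hypothesis while reading $v$. This proves the claim.

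Suppose that all data seen are at most $N$. By the claim, $N_0\le N$. Let $j$ be least with $\mu(N)\le m_j$. Then all data lie in $U_j$, and $m_j\le1024\mu(N)$ and $j\le3\log\mu(N)$. Item 1 of Theorem 10 gives the memory bound.

Now let $M$ identify $L\ne\emptyset$, and run $\widehat M$ on a text for $L$. If there were infinitely many phases, the words $\rho^*$ would converge to a text for $L$ on which $M$ changes its hypothesis infinitely often. So there is a last phase.

In that phase every test has answer no. Item 4 of Theorem 10 gives an infinite word $y$ such that $\rho^*y$ is a text for $L$ and $M$ keeps the hypothesis $e$ after $\rho^*$. Hence $W_e=L$, and $\widehat M$ converges to an index for $L$. The empty language is identified by the initial conjecture. ∎

**Corollary 13.** *For learners defined on all texts, polynomially many bits and polynomially many stored examples, in the length of the largest datum, identify the same classes:*
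$$\bigcup_{d\ge1}\mathbf{Bit}\bigl[d\lceil\log(N+2)\rceil^d\bigr]=\bigcup_{d\ge1}\mathbf{Bem}\bigl[d\lceil\log(N+2)\rceil^d\bigr].$$

*Proof.* Combine Lemma 4 and Theorem 12. ∎

**Remark 14 (Ordinal Bounds).** The hypothesis $e$ is fixed within a phase. So the proof also applies to a computable bound $s(e,N)$ that is nondecreasing in $N$, with $\mu$ computed from the $e$ of the current phase.

This covers the ordinal count-down of [2] with much richer memory contents. Let a learner keep an ordered list of arbitrary numbers up to $N$, and count down from an ordinal notation whenever the list reaches a new maximum length. The counter and the maximum length $k$ change finitely often, so both can be padded into the hypothesis. Then $s(e,N)=O(k\log(N+2))$. On a text for an identified language there are finitely many phases. The simulation therefore stores $O(\log^2N\,(\log\log N)^3)$ examples, with a constant that depends on the text.

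## 8. A lower bound

A single example takes about $\log N$ bits to write down, so one might hope to replace $s$ bits by far fewer than $s$ examples. A counting argument in the style of [13, 2] rules this out.

**Theorem 15.** *Let $s$ be computable and nondecreasing, with $s(N)<N$ for all large $N$. There is a class $\mathcal L\in\mathbf{Bit}[s(N)+O(\log\log(N+4))]$ such that $\mathcal L\in\mathbf{Bem}[k]$ implies $k(2N)\ge s(N)/5$ for all sufficiently large powers of two $N$.*

*Proof.* Choose $h_0$ such that $s(2^h)<2^h$ for all $h\ge h_0$. Put $I_h=\{2^h+1,\dots,2^h+s(2^h)\}$. Let $\mathcal L$ consist of $\{1,2,\dots\}$ and the languages
$$L_{h,D}=\{0,\dots,2^h\}\cup D\qquad(h\ge h_0,\ D\subseteq I_h).$$

A bit learner records whether $0$ has appeared, the largest $h$ such that some datum is at least $2^h$, and the set $D$ of data seen in $I_h$. When $h$ increases, no earlier datum lies in the new $I_h$, so this information can be maintained. The learner conjectures $\{1,2,\dots\}$ until $0$ appears, and $L_{h,D}$ afterwards. It identifies $\mathcal L$ within the stated bound.

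Let an example learner identify $\mathcal L$ and store $k$ examples. By the locking sequence lemma [1], there is a sequence $\sigma$ with content in $\{1,2,\dots\}$ after which no such data change its hypothesis. Take $h\ge h_0$ with $2^h$ above all data in $\sigma$. Put $K=k(2^{h+1})$ and $p=s(2^h)$. We may assume that $p\ge1$.

Present $\sigma$ followed by $1,\dots,2^h$, and let $C$ be the resulting memory. Then present some $D\subseteq I_h$ in increasing order. The hypothesis does not depend on $D$, and the memory is a subset of $C\cup D$ of size at most $K$.

Different sets $D$ must give different memories. Otherwise, appending $0$ and then pauses would give texts for two different members of $\mathcal L$ with the same final hypothesis. Hence
$$2^p\le2^K\sum_{i\le K}\binom pi.$$
If $K\le p/5$, the right side is at most $2^{0.93p}$, a contradiction. ∎

In particular, if $\log^2N\le s(N)<N$ for large $N$ and $s(2N)=O(s(N))$, then Theorem 12 is optimal up to a factor $O(\log^3\mu)$.

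## 9. Conclusion

We have shown that an unordered set of examples can carry the state of any deterministic incremental learner that is defined on all texts and has a computable, nondecreasing memory bound. When memory is measured against the largest datum, bits and examples determine the same memory complexity up to factors polylogarithmic in $N$ and in the bound. The coding effect observed in [2] is thus strong enough to replace a general memory. Conversely, a superpolylogarithmic lower bound on stored examples rules out polylogarithmic memory in every representation.

Several questions remain. We do not know whether the factor $\log^3\mu$ in Theorem 12 can be removed, as it can over a fixed alphabet, or how far the term $\log^2N$ can be reduced. Our codes are found by exhaustive search, and we place no bound on the time or temporary workspace of an update. The decoder also runs the simulated learner on data that have not appeared, so the proof does not cover learners that may diverge outside their class. Finally, the simulation discards examples without replacing them. It would be interesting to know whether a comparable theorem holds for the cumulative learners of [2].
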